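# The Price of an Unknown Horizon in Square-Loss Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting points of the unit ball under squared loss when the number of rounds $T$ is not announced. Takimoto and Warmuth (2000) showed that the minimax regret for a known horizon is $\ln T-\ln\ln T+o(1)$, whereas the standard horizon-free rules have regret $\ln T-O(1)$. We settle whether the second term requires knowing the horizon. It does not, but ignorance of the horizon has an unbounded price: the optimal horizon-free guarantee is

$$\ln T-\ln\ln T+(2+o(1))\ln\ln\ln T .$$

More precisely, a Kraft inequality characterizes every achievable regret bound up to an additive constant. The same characterization holds for the Brier game with $N$ outcomes, where the coefficient of the third term is $2/N$. We also find this coefficient for a general class of outcome sets. The algorithm places a pretend prior on the horizon and keeps each minimax strategy running after its horizon has passed.

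## 1 Introduction

We ask how much a learner loses by not knowing the horizon in the simplest game with logarithmic regret. On each round the learner predicts a point, the adversary reveals a point of the unit ball, and the learner pays the squared distance. Regret is measured against the best fixed prediction. Up to a factor of two, this is online density estimation with a Gaussian of unit variance.

Takimoto and Warmuth (2000) solved the game for a known horizon $T$. Its value is $V_T=\ln T-\ln\ln T+o(1)$, and the optimal strategy is computed backwards from round $T$. They also showed that the usual horizon-free rule, a regularized running mean, has regret $\ln T-O(1)$ for every fixed regularization. This leaves the question of whether the term $-\ln\ln T$ can be obtained without the horizon. To our knowledge, no horizon-free upper bound below $\ln T-O(1)$ has been published, nor any lower bound above $V_T+O(1)$. Restarting does not help, since it inflates the leading term.

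Our starting point is an idea of Luo and Schapire (2014): pretend that the horizon is drawn from a heavy-tailed prior, and combine the fixed-horizon minimax strategies accordingly. Their rule averages over the horizons that have not yet passed. We show that in this game it misses the second term for every prior.

Two changes make the idea optimal. First, we continue each minimax strategy *beyond* its horizon $H$, where it stays optimal up to a constant until about round $H^2$. Second, we update the prior using the losses. Only about $\ln\ln T$ pretend horizons then matter by round $T$, and choosing among them costs the logarithm of that number.

A matching lower bound shows that this triple logarithm is necessary. Its coefficient is twice the largest directional variance of an outcome distribution whose mean is the center of the outcome set. For the Brier game this is smaller, by a factor of $N/2$, than what the usual mixability argument gives.

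Section 2 defines the game and Section 3 reviews the fixed-horizon solution. Section 4 states the main result. Section 5 presents and analyzes the algorithm, and Section 6 covers its implementation and the Brier game. The remaining proofs are in the appendix.

**Related work.** Horizon-free bounds of $\ln T+O(1)$ are due to Azoury and Warmuth (2001) and Vovk (2001). Koolen, Malek and Bartlett (2014) extended the fixed-horizon solution to the Brier game and to Mahalanobis losses. Running the minimax recursion forwards appears in work on linear regression by Bartlett et al. (2015) and Malek and Bartlett (2018). The latter obtain horizon-independent optimality under additional constraints on the adversary, which we do not impose.

For log loss, horizon-independent strategies were studied by Bartlett et al. (2013) and Watanabe and Roos (2015). For two experts with linear losses, an unknown horizon costs a constant factor. Luo and Schapire (2014) bounded this factor from below, and Harvey et al. (2020) found the optimal anytime constant.

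We combine strategies with the aggregating algorithm of Vovk (1990), in general at a learning rate above the mixability threshold. Priors spread over many scales are familiar from the law of the iterated logarithm (Robbins, 1970). Our lower bound converts a learner into a code, in the tradition of Rissanen (1984).

## 2 Square-Loss Games

Let $\mathcal X\subset\mathbb R^d$ be compact, with at least two points. We translate and rescale so that its smallest enclosing ball is the unit ball. (Regret scales with the squared radius.) Let $\mathcal X_0=\{x\in\mathcal X:\|x\|=1\}$. Minimality of the ball implies $0\in\operatorname{conv}\mathcal X_0$.

On round $t$ the learner chooses $a_t\in\mathbb R^d$, the adversary chooses $x_t\in\mathcal X$, and the learner pays $\|a_t-x_t\|^2$. Write $s_t=x_1+\dots+x_t$ and $\bar x_t=s_t/t$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\|a_t-x_t\|^2-\min_a\sum_{t=1}^T\|a-x_t\|^2=\sum_{t=1}^T\big(\|a_t\|^2-2a_t\cdot x_t\big)+\frac{\|s_T\|^2}{T}.$$

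Let $R_T=R_T(\mathrm{Alg})$ be the supremum of $\mathrm{Reg}_T$ over all sequences. The fixed-horizon value is $V_T=\inf_{\mathrm{Alg}}R_T(\mathrm{Alg})$.

Projecting a prediction onto the unit ball never increases its loss. Replacing a random prediction by its mean never increases its expected loss. In lower bounds for arbitrary learners, we may therefore assume that the learner is deterministic and that $\|a_t\|\le1$. In that case $\mathrm{Reg}_T\le 4T$.

## 3 The Fixed-Horizon Solution

Given a *starting value* $\alpha_1>0$, define positive numbers $\alpha_2,\alpha_3,\dots$ by

$$\alpha_t+\alpha_t^2=\alpha_{t-1}.\tag{1}$$

Each $\alpha_t$ is an increasing function of $\alpha_1$. The associated strategy predicts $b_t=\alpha_ts_{t-1}$. For an arbitrary learner, define

$$\Phi_t=\sum_{i\le t}\big(\|a_i\|^2-2a_i\cdot x_i\big)+\alpha_t\|s_t\|^2,\qquad \Phi_0=0.$$

Expanding the squares and using (1) gives

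$$\Phi_t-\Phi_{t-1}=\alpha_t\|x_t\|^2+\|a_t-x_t\|^2-\|b_t-x_t\|^2.\tag{2}$$

Since $\mathrm{Reg}_t=\Phi_t+(1/t-\alpha_t)\|s_t\|^2$, the strategy $a_t=b_t$ satisfies

$$\mathrm{Reg}_T=\sum_{t=1}^T\alpha_t\|x_t\|^2+\Big(\frac1T-\alpha_T\Big)\|s_T\|^2\quad\text{for every }T.\tag{3}$$

Let $\gamma_T$ be the starting value for which $\alpha_T=1/T$. We group the horizons into *epochs*

$$I_k=\{T\in\mathbb N:\ 2^{k-1}\le1+\ln T<2^k\},\qquad k=1,2,\dots$$

For large $T\in I_k$ we have $\ln k=\ln\ln\ln T+O(1)$.

The next theorem is essentially that of Takimoto and Warmuth (2000) and Koolen et al. (2014). Appendix A proves it in the form we need.

**Theorem 1.** *The strategy with starting value $\gamma_T$ is minimax for horizon $T$, and $V_T=\ln T-\ln\ln T+o(1)$. For $T\in I_k$,*

$$\gamma_T\le\min\{1,2^{2-k}\},\qquad 0\le V_T-(\ln T-k\ln2)\le3.\tag{4}$$

*Moreover, suppose that $1\le n\le T$ rounds have been played against a deterministic learner and that $\bar x_n\in\operatorname{conv}\mathcal X_0$. Then some continuation gives*

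$$\mathrm{Reg}_T\ \ge\ \mathrm{Reg}_n+\ln\frac{T}{n+\ln T}-\|\bar x_n\|^2\ln T.\tag{5}$$

The last term of (5) identifies the relevant scale. The adversary gives up only a constant by letting the mean lie at distance $1/\sqrt{\ln T}$ from the center. A learner that knows $T$ can prepare for this one scale. A horizon-free learner must prepare for all of them.

## 4 Playing with an Unknown Horizon

### 4.1 Averaging over Future Horizons

For a prior on the horizon $H$, the rule of Luo and Schapire plays the conditional expectation, given $H\ge t$, of the horizon-$H$ prediction. In our game this is the running mean times a factor that depends only on $t$. No rule of that form obtains the second term.

**Proposition 1.** *Suppose $\mathcal X$ contains unit vectors $\pm e$. Let $a_1=0$ and $a_{t+1}=(1-\delta_t)\bar x_t$ for a fixed real sequence $(\delta_t)$. Then $\limsup_T(R_T-\ln T)>-\infty$.*

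*Proof.* We may assume $R_T\le\ln T$ for all large $T$, since otherwise there is nothing to prove. The constant sequence $e,e,\dots$ has regret $1+\sum_{t<T}\delta_t^2$, so $\sum_{t<T}\delta_t^2=O(\ln T)$. By Cauchy–Schwarz, the sum of $|\delta_t|/t$ over $2^j\le t<2^{j+1}$ is $O(\sqrt{(j+1)2^{-j}})$. Hence $\sum_t|\delta_t|/t<\infty$. Independent uniform signs now give expected regret $1+\sum_{t<T}(1-\delta_t)^2/t\ge\ln T-O(1)$. ∎

### 4.2 A Horizon Chosen by the Adversary

Since standard rules already have $R_T/V_T\to1$, we compare $R_T$ with $V_T$ additively. For an allowance $g:\mathbb N\to\mathbb R$, define

$$W(g)=\inf_{\mathrm{Alg}}\ \sup_T\ \big(R_T(\mathrm{Alg})-V_T-g(T)\big).$$

Thus $V_T+g(T)+O(1)$ is achievable without the horizon exactly when $W(g)<\infty$. We assume that the points of $\mathcal X_0$ surround the center.

**Assumption 1.** The set $\operatorname{conv}\mathcal X_0$ contains a ball of radius $r_0>0$ around the origin.

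Define

$$\lambda=\max\big\{\mathbb E_P(u\cdot x)^2:\ \|u\|=1,\ P\text{ a distribution on }\mathcal X\text{ with mean }0\big\}.$$

The maximum exists by compactness. Among maximizing distributions, let $D$ be the largest multiplicity of $\lambda$ as an eigenvalue of the covariance matrix. The trace is at most one, so

$$\kappa:=1/\lambda-D\ge0.$$

For the unit ball, $\lambda=D=1$ and $\kappa=0$. We will see that $\kappa=0$ for the Brier game as well.

**Theorem 2.** *Under Assumption 1 there is a constant $C$, depending only on $\mathcal X$, such that for every $g$, with $g_k=\min_{T\in I_k}g(T)$,*

$$2\lambda\ln\sum_{k\ge1}\frac{e^{-g_k/(2\lambda)}}{(\ln(k+2))^{2\kappa}}-C\ \le\ W(g)\ \le\ 2\lambda\ln\sum_{k\ge1}e^{-g_k/(2\lambda)}+C.$$

*In particular, if $\kappa=0$, then $V_T+g(T)+O(1)$ is achievable without the horizon if and only if $\sum_ke^{-g_k/(2\lambda)}<\infty$. For the unit ball, $C$ does not depend on $d$.*

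When $\kappa=0$, the achievable allowances are therefore, up to a constant, $2\lambda$ times the code lengths for the index of the epoch. The upper bound is proved in Section 5 and the lower bound in Appendix B.

**Corollary 1.** *Under Assumption 1, some horizon-free algorithm satisfies*

$$R_T\le\ln T-\ln\ln T+2\lambda\ln\ln\ln T+4\lambda\ln\ln\ln\ln T+O(1).$$

*For every horizon-free algorithm and every $\varepsilon>0$, there are infinitely many $T$ with*

$$R_T\ge\ln T-\ln\ln T+(2\lambda-\varepsilon)\ln\ln\ln T.$$

*If $\kappa=0$, this holds with $\varepsilon=0$.*

*Proof.* For the upper bound, take $g=2\lambda\ln(k\ln^2(k+2))$ on $I_k$. The right-hand series in Theorem 2 converges. For the lower bound, take $g=(2\lambda-\varepsilon)\ln k$ on $I_k$. The left-hand series diverges, so $R_T-V_T-g(T)$ exceeds any given constant infinitely often. ∎

## 5 An Optimal Adaptive Algorithm

The recursion (1) does not have to stop at the horizon. If $\alpha_T\ge1/T$, the last term of (3) is nonpositive, so a pretend horizon that is too *small* does little harm. This suggests using one early pretend horizon for each epoch.

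Let *expert* $k$ be the strategy of Section 3 with starting value

$$\alpha^{(k)}_1=\min\{1,2^{2-k}\}.$$

Write $b^{(k)}_t=\alpha^{(k)}_ts_{t-1}$ for its prediction and $L^{(k)}_t$ for its cumulative loss. Appendix A shows that $\alpha^{(k)}_t\le2/(t+1)$, so $\|b^{(k)}_t\|\le2$.

**The algorithm.** Fix a prior $\pi$ on the epochs and a rate $\eta>0$. On round $t$, form the probability weights $w_k\propto\pi_k\exp(-\eta L^{(k)}_{t-1})$ and play a minimizer in

$$\Gamma_t=\min_a\max_{x\in\mathcal X}\Big[\|a-x\|^2+\frac1\eta\ln\sum_kw_ke^{-\eta\|b^{(k)}_t-x\|^2}\Big].\tag{6}$$

**Theorem 3.** *The following hold for all $k$ and all $T\in I_k$.*

*(i) For any $\mathcal X$ and any prior, the rate $\eta=1/2$ gives $R_T\le V_T+2\ln(1/\pi_k)+3$.*

*(ii) Under Assumption 1, if $\pi_1\ge1/2$, the rate $\eta=1/(2\lambda)$ gives $R_T\le V_T+2\lambda\ln(1/\pi_k)+C$, where $C$ depends only on $\mathcal X$.*

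The proof uses two lemmas. The first says that one expert serves an entire epoch.

**Lemma 1.** *For every $T\in I_k$, the regret of expert $k$ after $T$ rounds is at most $V_T+3$.*

*Proof.* Drop the superscript $k$. By (4) we have $\alpha_1\ge\gamma_T$, and hence $\alpha_T\ge1/T$. Using (3), then inequality (9) of Appendix A, and then (4),

$$\mathrm{Reg}_T\le\sum_{t=1}^T\alpha_t\le\ln(\alpha_1T)+\tfrac32\le\ln T-k\ln2+3\le V_T+3.\qquad∎$$

The second lemma bounds the cost of combining the experts. Part (a) is the usual mixability of the square loss. Parts (b) and (c) will allow a larger rate. From here on, $C$ denotes constants that depend only on $\mathcal X$ and may change from line to line.

**Lemma 2.** *Let $\Gamma$ be the value of (6) for arbitrary probability weights $w_k$ and predictions $b_k$ with $\|b_k\|\le r\le2$.*

*(a) If $\eta=1/2$, then $\Gamma\le0$.*

*(b) If $\eta=1/(2\lambda)$, then $\Gamma\le C\sum_kw_k\|b_k-b_1\|^2$.*

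*(c) If $\eta=1/(2\lambda)$ and Assumption 1 holds, then $\Gamma\le Cr^3$.*

*Proof.* We may restrict $a$ to the unit ball and let the adversary choose a distribution $P$ on $\mathcal X$. The objective is continuous, convex in $a$ and linear in $P$, so the minimax theorem applies. The best reply to $P$ is its mean $m$. Therefore $\eta\Gamma=\max_PF(P)$, where

$$F(P)=\mathbb E_P\ln\sum_kw_k\exp\big(2\eta(b_k-m)\cdot(x-m)-\eta\|b_k-m\|^2\big).$$

Adding $2\eta\,m\cdot(x-m)$ to every exponent leaves $F(P)$ unchanged, because this term has mean zero. By Jensen's inequality,

$$F(P)\le\ln\sum_kw_k\,e^{-\eta\|b_k-m\|^2}\,\mathbb E_Pe^{2\eta v_k\cdot(x-m)}\tag{7}$$

for either choice $v_k=b_k-m$ or $v_k=b_k$. Hoeffding's lemma bounds the last expectation by $\exp(2\eta^2\|v_k\|^2)$. Taking $v_k=b_k-m$ and $\eta=1/2$ proves (a).

For (c), suppose first that $\|m\|\ge(1+\sqrt{2\eta})r$. Take $v_k=b_k$. Then

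$$2\eta^2\|b_k\|^2-\eta\|b_k-m\|^2\le2\eta^2r^2-\eta(\|m\|-r)^2\le0,$$

so $F(P)\le0$.

Otherwise take $v_k=b_k-m$, so that both $\|m\|$ and $\|v_k\|$ are at most $Cr$. If $m\ne0$, Assumption 1 provides a distribution $P'$ with mean $-r_0m/\|m\|$. The mixture $(r_0P+\|m\|P')/(r_0+\|m\|)$ has mean zero. Hence, for every $v$,

$$\mathrm{Var}_P(v\cdot x)\le\mathbb E_P(v\cdot x)^2\le\lambda\|v\|^2(1+\|m\|/r_0).$$

This also holds when $m=0$. Taylor expansion and $2\eta\lambda=1$ give

$$\ln\mathbb E_Pe^{2\eta v_k\cdot(x-m)}\le2\eta^2\,\mathrm{Var}_P(v_k\cdot x)+C\|v_k\|^3\le\eta\|v_k\|^2+Cr^3.$$

Substituting in (7) proves (c).

For (b), play $\bar b=\sum_kw_kb_k$ and put $y_k=2(b_k-\bar b)\cdot(x-\bar b)$. Then

$$\|\bar b-x\|^2-\|b_k-x\|^2\le y_k,\qquad\sum_kw_ky_k=0,\qquad|y_k|\le6\|b_k-\bar b\|\le24.$$

On this range $e^{\eta y}\le1+\eta y+Cy^2$. It follows that

$$\Gamma\le C\sum_kw_k\|b_k-\bar b\|^2\le C\sum_kw_k\|b_k-b_1\|^2.\qquad∎$$

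*Proof of Theorem 3.* Summing (6) over the rounds, the logarithms telescope. The learner's total loss is at most

$$-\frac1\eta\ln\sum_j\pi_je^{-\eta L^{(j)}_T}+\sum_{t\le T}\Gamma_t\ \le\ L^{(k)}_T+\frac1\eta\ln\frac1{\pi_k}+\sum_{t\le T}\Gamma_t.$$

Part (i) follows from Lemma 1 and Lemma 2(a).

For (ii), it suffices to bound $\Gamma_t$ by a summable sequence that depends only on $\mathcal X$. Write $s=s_{t-1}$. If $\|s\|\le t^{3/5}$, all predictions have norm at most $2t^{-2/5}$, and Lemma 2(c) gives $\Gamma_t\le Ct^{-6/5}$.

Suppose now that $\|s\|>t^{3/5}$. We show that the weights concentrate on experts that nearly agree. Expert 1 has the largest coefficients. Put

$$d_k=\|b^{(1)}_t-b^{(k)}_t\|=(\alpha^{(1)}_t-\alpha^{(k)}_t)\|s\|\le2.$$

By (1), $\alpha^{(1)}_{t-1}-\alpha^{(k)}_{t-1}\ge\alpha^{(1)}_t-\alpha^{(k)}_t$. Applying (3) to both experts, and using $\sum_{i<t}2/(i+1)\le2\ln t$,

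$$L^{(1)}_{t-1}-L^{(k)}_{t-1}=\sum_{i<t}(\alpha^{(1)}_i-\alpha^{(k)}_i)\|x_i\|^2-(\alpha^{(1)}_{t-1}-\alpha^{(k)}_{t-1})\|s\|^2\le2\ln t-d_k\|s\|.$$

Since $\pi_1\ge1/2$, this gives $w_k\le2\pi_k\exp\big(\eta(2\ln t-d_k\|s\|)\big)$. The experts with $d_k>(2+2/\eta)(\ln t)/\|s\|$ therefore have total weight at most $2t^{-2}$. Lemma 2(b) yields

$$\Gamma_t\le C\big(t^{-6/5}\ln^2t+t^{-2}\big),$$

which is summable. ∎

*Proof of the upper bound in Theorem 2.* Suppose $Z=\sum_ke^{-g_k/(2\lambda)}$ is finite. Apply Theorem 3(ii) with

$$\pi_k=\tfrac12\mathbf 1\{k=1\}+\frac{e^{-g_k/(2\lambda)}}{2Z}.$$

For $T\in I_k$ we get $R_T\le V_T+g(T)+2\lambda\ln(2Z)+C$. For the ball, part (i) gives the same bound with $C=3$. ∎

## 6 Implementation and Other Games

### 6.1 A Closed Form for the Ball

All experts predict multiples of $s=s_{t-1}$, so the choice of $a_t$ reduces to one dimension. If $s=0$, play $0$. Otherwise put $e=s/\|s\|$ and $c_k=\alpha^{(k)}_t\|s\|$, and define

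$$G(y)=2\ln\sum_kw_ke^{c_ky-c_k^2/2}.$$

Play $a_t=ce$, where $c$ is $(G(1)-G(-1))/4$ clipped to $[-1,1]$.

To verify this rule, note that for $\eta=1/2$ the bracket in (6) equals $c^2-2cy+G(y)$ with $y=e\cdot x\in[-1,1]$. This is convex in $y$, so its maximum is at $y=\pm1$. Our $c$ minimizes the larger of those two values. That minimum is nonpositive by Lemma 2(a) for the outcome set $\{-1,1\}$. Thus Theorem 3(i) holds for this rule.

### 6.2 Keeping Finitely Many Experts

Let expert $k$ predict $0$ on all rounds $t\le\tau_k:=(\alpha^{(k)}_1)^{-1/2}$, and follow its usual rule afterwards. This increases its loss by at most $\sum_{t\le\tau_k}2\alpha^{(k)}_1(t-1)\le1$. Theorem 3(i) therefore holds with $4$ in place of $3$.

On round $t$, only experts with $k<2+2\log_2t$ have started. The others have identical losses and can be stored as a single expert carrying their total prior mass. Starting expert $k$ takes $O(\tau_k)$ steps of (1), and these costs sum to $O(t)$ by round $t$. For a prior with explicit tail sums, the algorithm thus uses $O(d+\log t)$ real operations per round, amortized.

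### 6.3 The Brier Game

In the Brier game the outcomes are the $N$ standard basis vectors and the learner forecasts a probability vector. We work in the affine hull of the outcomes. The center is the uniform vector, the squared radius is $1-1/N$, and Assumption 1 holds.

The only distribution whose mean is the center is the uniform one. Its covariance is $1/N$ times the identity on this $(N-1)$-dimensional space. After normalization, $\lambda=1/(N-1)$ and $D=N-1$, so $\kappa=0$ and Theorem 2 is tight up to a constant. Projecting the predictions onto the simplex can only help. In the original scale, the optimal horizon-free guarantee is

$$\Big(1-\frac1N\Big)(\ln T-\ln\ln T)+\Big(\frac2N+o(1)\Big)\ln\ln\ln T.$$

The Brier loss is mixable only for rates up to $1$ (Vovk and Zhdanov, 2009). The standard analysis would therefore give coefficient $1$ in place of $2/N$.

### 6.4 Other Outcome Sets

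If $\mathcal X$ contains two opposite unit vectors, the result for the ball holds without Assumption 1. The upper bound is Theorem 3(i), and the lower bound follows by restricting the adversary to those two points. This covers every centrally symmetric set.

Two refinements remain open. When $\kappa>0$, our bounds determine the coefficient of $\ln\ln\ln T$ but not that of the next term. For sets with neither Assumption 1 nor an opposite pair, we prove only that the coefficient is at most $2$.

## A Proof of Theorem 1

**The coefficients.** Equation (1) can be written in three ways:

$$\frac1{\alpha_t}-\frac1{\alpha_{t-1}}=1-\frac{\alpha_t}{1+\alpha_t},\qquad\frac{\alpha_{t-1}}{\alpha_t}=1+\alpha_t,\qquad\alpha_{t-1}-\alpha_t=\alpha_t^2.\tag{8}$$

If $\alpha_1\le1$, the first shows that $1/\alpha_t$ grows by at least $1/2$ per round, so $\alpha_t\le2/(t+1)$. The other two, together with $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$, give

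$$\ln\frac{\alpha_n}{\alpha_T}\le\sum_{t=n+1}^T\alpha_t\le\ln\frac{\alpha_n}{\alpha_T}+\frac{\alpha_n}2\qquad(1\le n\le T).\tag{9}$$

For the rest of the proof let $\alpha_1=\gamma_T$, so that $\alpha_T=1/T$. Summing the first identity in (8) gives

$$\frac1{\alpha_n}=n+\sum_{t=n+1}^T\frac{\alpha_t}{1+\alpha_t}.$$

Thus $\alpha_n\le1/n$ for all $n\le T$. Substituting this back,

$$n\le1/\alpha_n\le n+\ln T.\tag{10}$$

Next take $n=1$ and use $z/(1+z)\ge\ln(1+z)-z^2/2$ together with (8). This gives $1/\gamma_T\ge\frac12+\ln(\gamma_TT)$. Hence

$$\frac1{\gamma_T}\le1+\ln T,\qquad\frac1{\gamma_T}+\ln\frac1{\gamma_T}\ge\frac12+\ln T.$$

These inequalities imply $\gamma_T\ln T\to1$. Since $\ln z\le z-1$, they also imply $1/\gamma_T\ge(1+\ln T)/2$. For $T\in I_k$ we conclude that

$$2^{-k}\le\gamma_T\le\min\{1,2^{2-k}\}.$$

**The value.** By (3), the strategy has regret at most $\sum_{t\le T}\alpha_t$.

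Conversely, consider a round $t\le T$ with $t=1$ or $\bar x_{t-1}\in\operatorname{conv}\mathcal X_0$. Since $0\le(t-1)\alpha_t\le1$ and $0\in\operatorname{conv}\mathcal X_0$, the point $b_t$ is the mean of a distribution on $\mathcal X_0$. Under that distribution, the right side of (2) has expectation $\alpha_t+\|a_t-b_t\|^2$. So some $x_t\in\mathcal X_0$ gives $\Phi_t-\Phi_{t-1}\ge\alpha_t$, and it keeps $\bar x_t$ in $\operatorname{conv}\mathcal X_0$.

Playing this way from the first round, and noting that $\Phi_T=\mathrm{Reg}_T$, shows that $V_T=\sum_{t\le T}\alpha_t$. By (9),

$$\ln(\gamma_TT)\le V_T\le\ln(\gamma_TT)+\tfrac32\gamma_T.$$

This proves the asymptotic formula. It also proves (4), because $2\ln2+3/2<3$.

**The continuation.** Playing the same way from round $n+1$ gives

$$\mathrm{Reg}_T\ge\mathrm{Reg}_n-\Big(\frac1n-\alpha_n\Big)\|s_n\|^2+\sum_{t=n+1}^T\alpha_t.$$

The subtracted term equals $n\alpha_n(1/\alpha_n-n)\|\bar x_n\|^2$, which is at most $\|\bar x_n\|^2\ln T$ by (10). By (9) and (10), the sum is at least $\ln(T/(n+\ln T))$. This proves (5). ∎

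## B Proof of the Lower Bound in Theorem 2

Fix a deterministic learner with predictions in the unit ball, and suppose that $R_T\le V_T+g(T)$ for all $T$. We will show that

$$\sum_k\frac{e^{-g_k/(2\lambda)}}{(\ln(k+2))^{2\kappa}}\le C.\tag{11}$$

Applying (11) to $g+w$, for any real $w>W(g)$, then gives the theorem. Note that our supposition forces $g\ge0$, because $R_T\ge V_T$.

For each epoch, the adversary opens with independent outcomes whose mean has a scale specific to that epoch. The learner must have small regret during this opening, since the adversary can follow it with (5). Small regret at many scales will contradict the normalization of a probability measure.

**Step 1: the openings.** Let $P_0$ be a mean-zero distribution on $\mathcal X$ whose covariance has eigenvalue $\lambda$ with an eigenspace $U$ of dimension $D$. By Carathéodory's theorem, applied to the first two moments, we may take $P_0$ finitely supported. For $\theta\in U$ with $\|\theta\|\le\lambda/2$, define

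$$P_\theta(x)=(1+\theta\cdot x/\lambda)P_0(x).$$

This is a probability distribution with mean $\theta$. We write $\mathbb E_\theta$ for expectation under independent draws from it. Set

$$\rho_k=2^{-k/2},\qquad n_k=\lceil2^k(\ln k)^4\rceil,\qquad m_k=\rho_k\sqrt{n_k}.$$

Choose $k_0\ge3$, depending only on $\mathcal X$, so that for all $k\ge k_0$,

$$2\rho_k\le\min\{\lambda/2,\ r_0/2,\ n_k^{-2/5}\},\qquad2^k\le n_k\le\min I_k.$$

For such $k$ we have $(\ln k)^2\le m_k\le2(\ln k)^2$. Let $\nu_k$ be the uniform distribution on

$$\Theta_k=\{\theta\in U:\ \rho_k\le\|\theta\|\le2\rho_k\}.$$

In the following steps, $k\ge k_0$, $n=n_k$ and $\theta\in\Theta_k$.

**Step 2: the regret of an opening is small.** Pick $T\in I_k$ with $g(T)=g_k$. Then $\ln T\le2^k\le n\le T$. If $\|\bar x_n\|\le r_0$, Assumption 1 allows us to apply (5). Together with (4) and $R_T\le V_T+g_k$, it gives

$$\mathrm{Reg}_n\le g_k+3-k\ln2+\ln(2n)+2^k\|\bar x_n\|^2\le g_k+2\ln m_k+4+2^k\|\bar x_n\|^2.$$

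The right side is nonnegative. Since $\mathbb E_\theta\|\bar x_n-\theta\|^2\le1/n$, we have $2^k\,\mathbb E_\theta\|\bar x_n\|^2\le5$.

By Chebyshev's inequality, the event $\|\bar x_n\|>r_0$ has probability at most $4/(nr_0^2)$. On that event we use $\mathrm{Reg}_n\le4n$. Altogether,

$$\mathbb E_\theta\mathrm{Reg}_n\le g_k+2\ln m_k+C.\tag{12}$$

**Step 3: the learner defines a probability measure.** Let $r_t=\min\{\lambda/2,t^{-2/5}\}$, and let $\phi_t$ be the projection of $a_t$ onto $\{\phi\in U:\|\phi\|\le r_t\}$. Let $Q$ be the law of the infinite sequence obtained by drawing each $x_t$ from $P_{\phi_t}$. This law does not depend on $k$.

For $t\le n$ we have $\|\theta\|\le r_t$, and hence $\|\phi_t-\theta\|\le\|a_t-\theta\|$. The densities $p$ and $q$ of $P_\theta$ and $P_{\phi_t}$ relative to $P_0$ are both at least $1-r_t/\lambda$. By Taylor's theorem,

$$p\ln\frac pq-p+q\le\frac{(p-q)^2}{2(1-r_t/\lambda)}.$$

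Also $\mathbb E_{P_0}(p-q)^2=\|\theta-\phi_t\|^2/\lambda$. Therefore

$$2\lambda\,\mathrm{KL}(P_\theta\|P_{\phi_t})\le(1+2r_t/\lambda)\|\theta-\phi_t\|^2\le\|a_t-\theta\|^2+8r_t^3/\lambda.$$

Compare the learner with the fixed prediction $\theta$ and apply the chain rule. Since $\sum_tr_t^3<\infty$,

$$\mathbb E_\theta\mathrm{Reg}_n\ge\sum_{t\le n}\mathbb E_\theta\|a_t-\theta\|^2\ge2\lambda\,\mathrm{KL}(P_\theta^n\|Q^n)-C.\tag{13}$$

Here $P_\theta^n$ and $Q^n$ are the laws of the first $n$ outcomes.

**Step 4: one measure cannot fit every scale.** For $j\ge k_0$, let $y_j$ be the orthogonal projection of $\bar x_{n_j}$ onto $U$, and let $E_j$ be the event $\|y_j\|\ge\rho_j/2$. Let $N_k$ count the indices $k_0\le j<k$ for which $E_j$ occurs. On every sequence,

$$\sum_{k\ge k_0}2^{-N_k}\mathbf 1_{E_k}\le1+\tfrac12+\tfrac14+\dots=2.$$

Since $m_k\ge(\ln k)^2$, the numbers

$$q_k=\mathbb E_Q\big[2^{-N_k}\mathbf 1_{E_k}\big]+e^{-m_k/4}\qquad\text{satisfy}\qquad\sum_{k\ge k_0}q_k\le C.\tag{14}$$

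We claim that $\mathbb E_\theta N_k\le C$. If $j\le k-6$, then $\|\theta\|\le\rho_j/4$, so $E_j$ requires $\|y_j-\theta\|\ge\rho_j/4$. Hoeffding's inequality in each of the $D$ coordinates of $U$ bounds this probability by $2D\exp(-m_j^2/(32D))$, which is summable in $j$. At most five other indices contribute to $N_k$. This proves the claim.

Now use the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\ln f-\ln\mathbb E_Qf$ with

$$f_\theta=2^{-N_k}\exp\big(-\sqrt n\,\|y_k-\theta\|\big).$$

This function depends only on the first $n$ outcomes. The claim and the bound $\mathbb E_\theta\|y_k-\theta\|\le n^{-1/2}$ give $\mathbb E_\theta\ln f_\theta\ge-C$.

The $D$-dimensional volume of $\Theta_k$ is a constant times $\rho_k^D$, and $\int_Ue^{-\sqrt n\|z\|/2}\,dz$ is a constant times $n^{-D/2}$. Splitting the exponential in $f_\theta$ into two equal factors, we get

$$\int f_\theta\,d\nu_k(\theta)\le C\,2^{-N_k}m_k^{-D}\sup_{\theta\in\Theta_k}e^{-\sqrt n\|y_k-\theta\|/2}\le C\,m_k^{-D}\big(2^{-N_k}\mathbf 1_{E_k}+e^{-m_k/4}\big).$$

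The last step uses $\|y_k-\theta\|\ge\rho_k/2$ outside $E_k$. Averaging the variational inequality over $\theta$ and applying Jensen's inequality yields

$$\int\mathrm{KL}(P_\theta^n\|Q^n)\,d\nu_k(\theta)\ge D\ln m_k+\ln\frac1{q_k}-C.\tag{15}$$

**Step 5: conclusion.** Average (12) and (13) over $\nu_k$ and insert (15):

$$g_k+2\ln m_k\ge2\lambda D\ln m_k+2\lambda\ln\frac1{q_k}-C.$$

Since $\kappa=1/\lambda-D$, this says that

$$e^{-g_k/(2\lambda)}m_k^{-\kappa}\le Cq_k.$$

Sum over $k\ge k_0$, using (14) and $m_k\le2(\ln k)^2$. Each term of (11) with $k<k_0$ is at most one, because $g\ge0$. This proves (11).

For the unit ball, restrict the adversary to two opposite unit vectors and project the predictions onto the line through them. The argument above, applied to $\mathcal X=\{-1,1\}$, gives a constant that does not depend on $d$. ∎
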